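# Exact Network Coordination over Noisy Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a network of integrators can reach exact consensus when each node knows only its own state and samples of its neighbors' states, corrupted by bounded noise of unknown magnitude. Suppose that the nodes share a clock and that all the nodes hearing a given node receive the same corrupted value. On strongly connected graphs, a deterministic solution exists if and only if the graph joining nodes that hear a common node is connected. For undirected graphs, this means non-bipartiteness. For connected undirected graphs we give one scheme, with memory, that uses no information on the graph or the noise and comes to rest in finite time. The states leave their initial envelope by at most a graph-independent multiple of the noise magnitude. If receivers get different values, nodes with a common neighbor end within 13 times the largest such mismatch, however large the noise is. On every connected undirected graph, the worst-case final error is optimal up to a factor 13 among deterministic schemes that leave noiseless consensus states at rest.

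## I. Introduction

Consensus algorithms steer the nodes of a network to a common value using data received from neighbors. When these data carry a persistent error with no statistical structure, the states may drift away from their initial values and may fail to agree. The second effect is usually regarded as unavoidable, so the objective is relaxed to practical consensus.

This paper examines whether the relaxation is necessary in the model of Shi, Tesi and De Persis [1]. Two features of that model matter here. The noise bound is unknown, so no fixed quantizer can remove the noise. Also, the noise is attached to the transmitting node, so all its neighbors are misled in the same way. In [1] the second feature is a notational convenience. We show that, together with a common clock, it makes exact consensus possible.

*Literature review*

For independent zero-mean noise, decreasing gains give almost sure consensus [2]. For bounded noise, the standard results bound the disagreement in terms of the noise magnitude [3]. Bauso, Giarré and Pesenti [4] obtain bounded states and convergence to a tube when a noise bound is known.

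Building on the ternary controllers of [5], the scheme in [1] dispenses with that knowledge. It keeps the states bounded and eventually ensures

$$\Big|\sum_{j\in\mathcal N_i}(x_j-x_i)\Big|<\varepsilon\max\{1,|x(0)|_\infty\}+\Big(\frac{\varepsilon}{3}+3d_{\max}\Big)|w|_\infty ,$$

where $\varepsilon$ is a design parameter and $d_{\max}$ is the largest degree. The sequel [6] confines the states near prescribed intervals and, given some global information, achieves asymptotic consensus without noise. Under noise, the disagreement bounds of both papers grow with $|w|_\infty$.

The closest exact result we know is [7]. There, biases in relative measurements are shown to be identifiable precisely on non-bipartite graphs, and are then removed from a consensus loop. The biases are constant, and the nodes exchange data over a perfect channel. Neither assumption is made here. The value of identical reception is also known in Byzantine agreement under local broadcast [8], where only some nodes are corrupted.

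*Summary of contributions*

We characterize the strongly connected graphs on which exact consensus is possible under bounded broadcast noise of unknown size. On connected undirected graphs we also allow link-dependent noise, and determine the best achievable node-to-node error up to an absolute constant. Our schemes need two resources that [1] does not: memory and common sampling instants. Remark 2 explains why some coincidence of sampling instants is needed.

Several ingredients are borrowed. State-dependent resistance to drift comes from [1]. The choice of a distinguished dyadic point in an interval is in the spirit of Conway's simplicity rule [9]. Enlarging a scale until it dominates an unknown disturbance resembles zooming in quantized control [10]. The impossibility proofs are indistinguishability arguments in the style of [11].

Section II states the problem and Section III presents the scheme. Sections IV and V treat the noiseless and noisy cases. Section VI gives the lower bounds and the directed case, Section VII an example, and Section VIII concluding remarks. The Appendix implements the undirected scheme with ternary controls.

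### A. Notation

The graph $G$ has node set $I=\{1,\dots,n\}$, $n\ge2$, no self-loops, and diameter $D$. The set of nodes heard by $i$ is $\mathcal N_i$. Unless stated otherwise, $G$ is undirected and connected.

The *competition graph* $C(G)$ has node set $I$ and joins $i\ne l$ whenever $\mathcal N_i\cap\mathcal N_l\ne\emptyset$. For undirected $G$, two nodes lie in the same component of $C(G)$ exactly when a walk of even length joins them in $G$. Hence $C(G)$ is connected if $G$ is non-bipartite, and otherwise its components are the two sides of $G$.

We write $\underline x:=\min_i x_i(0)$, $\overline x:=\max_i x_i(0)$ and $\mathbb H:=\{2^m:m\in\mathbb Z\}$.

## II. Framework and Outline of the Main Results

### A. Network dynamics

Node $i$ obeys

$$\dot x_i=u_i,\qquad z_{ij}=x_j+w_{ij},\quad j\in\mathcal N_i, \tag{1}$$

where $z_{ij}$ is what $i$ receives from $j$ and the $w_{ij}$ are arbitrary bounded signals. There are no delays and there is no other channel. The *magnitude* and the *mismatch* of the noise are

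$$\omega:=\sup_{t,\ i,\ j\in\mathcal N_i}|w_{ij}(t)|,\qquad \eta:=\sup_{t,\ i,\ l,\ j\in\mathcal N_i\cap\mathcal N_l}|w_{ij}(t)-w_{lj}(t)| .$$

Neither is known to the nodes. We speak of *broadcast noise* when $\eta=0$. This is the model of [1].

A *scheme* assigns to each node a deterministic causal rule that generates $u_i$ from $x_i(0)$ and the signals $z_{ij}$, in such a way that the closed loop has a unique solution. A scheme *preserves agreement* if, for $w\equiv0$, every consensus initial state remains constant.

A scheme *achieves exact consensus* if two conditions hold:

1. All states converge to a common limit for every initial condition and every bounded broadcast noise.
2. The noiseless limit is not the same for all initial conditions.

The second condition only excludes driving every node to a preset value.

### B. Outline of the main results

For $\alpha,\beta\ge0$, let

$$\mathcal F(\alpha,\beta):=\{\xi\in\mathbb R^n:\ |\xi_i-\xi_j|\le\alpha\text{ on edges of }G,\ \ |\xi_i-\xi_l|\le\beta\text{ on edges of }C(G)\}.$$

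Our scheme has a parameter $\varepsilon\in(0,1/4]$. On every connected undirected graph it keeps the states within $24\omega/\varepsilon$ of $[\underline x,\overline x]$ (Theorem 2). It comes to rest in finite time at a point of

$$\mathcal F\big((1+\varepsilon)\omega,\ 13\eta\big) \tag{2}$$

(Theorem 3). Under broadcast noise on a non-bipartite graph, this set contains only consensus states.

Conversely, any scheme that preserves agreement can be frozen at any point of $\mathcal F(\alpha,\beta)$ by a noise with $\omega\le\alpha$ and $\eta\le\beta$ (Theorem 4). A variant of our scheme, with a weaker drift bound, covers strongly connected directed graphs (Theorem 5).

## III. Coordination with Dyadic Anchors and Acknowledged Pulses

### A. Dyadic levels

The *level* of $p\in\mathbb R$ is

$$\lambda(p):=\sup\{h\in\mathbb H:\ p\in h\mathbb Z\},$$

with $\lambda(p)=0$ if $p$ is not a dyadic rational. Thus $\lambda(0)=\infty$. If $\lambda(p)\in\mathbb H$, then $p$ is an odd multiple of $\lambda(p)$, so both points $p\pm\lambda(p)$ have higher level than $p$.

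**Lemma 1.**

(i) If $p\ne q$ and $\lambda(q)\le\lambda(p)$, then $|p-q|=\lambda(q)$ or $|p-q|\ge2\lambda(q)$.

(ii) Every compact interval $J$ has a unique point $\sigma(J)$ of maximal level, and $|y-\sigma(J)|\le\lambda(\sigma(J))$ for all $y\in J$.

(iii) Let $A\le B$ be multiples of $H\in\mathbb H$. If $J\subset(A-H,B+H)$ meets $[A,B]$, then $\sigma(J)\in[A,B]$.

*Proof.* (i) Either $\lambda(q)=0$ or both points are multiples of $\lambda(q)$.

(ii) This is clear if $J$ is a point or contains $0$. Otherwise the levels in $J$ are bounded and not all zero, so some $p\in J$ has maximal level $\lambda(p)\in\mathbb H$. Then $p\pm\lambda(p)\notin J$, which gives both claims.

(iii) A point of $J\setminus[A,B]$ has level below $H$. If such a point exists, then $J$ contains $A$ or $B$, whose levels are at least $H$. ∎

### B. Control action and update rules

Fix $T>0$. Round $k\in\mathbb N_0$ has two sampling instants, $t_k:=2kT$ and $t_k':=t_k+T$. Node $i$ stores an *anchor* $a_i(k)\in\mathbb R$ and a *scale* $h_i(k)\in\mathbb H\cup\{0\}$, with $a_i(0)=x_i(0)$ and $h_i(0)=0$. Put $\tau_i(k):=\frac56h_i(k)$.

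The *pulse* $\pi_i(k)$ equals $h_i(k)$ if $k\ge1$ and $h_i(k)>h_i(k-1)$, and is zero otherwise. The control is constant between consecutive sampling instants and is chosen so that

$$x_i(t_k)=a_i(k),\qquad x_i(t_k')=a_i(k)+\pi_i(k). \tag{3}$$

Let $Q(0):=0$, and for $y>0$ let $Q(y)$ be the unique $h\in\mathbb H$ with $\frac23h\le y<\frac43h$. For each $j\in\mathcal N_i$, node $i$ computes

$$
\begin{aligned}
r_{ij}(k)&:=z_{ij}(t_k), & e_{ij}(k)&:=|r_{ij}(k)-a_i(k)|,\\
y_{ij}(k)&:=\max_{m\le k}\ \max\{0,\ z_{ij}(t_m')-z_{ij}(t_m)\}, & g_{ij}(k)&:=Q(y_{ij}(k)).
\end{aligned}
$$

Thus $r_{ij}(k)$ is within $\omega$ of $a_j(k)$, and $g_{ij}(k)$ is the rounded height of the largest pulse apparently received from $j$.

*Anchor update.* Set $a_i(k+1):=\sigma(J_i(k))$, where $J_i(k)$ is the smallest interval containing the following points:

- **(A1)** $a_i(k)$;
- **(A2)** $r_{ij}(k)\pm\tau_i(k)$, for all $j\in\mathcal N_i$;
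- **(A3)** $p+s\lambda(p)$, for $s\in\{-1,1\}$, provided that $k\ge1$, $a_i(k-1)=a_i(k)=p$, $\lambda(p)\in\mathbb H$, and $s(r_{ij}(k)-p)\ge\frac34\lambda(p)$ for some $j\in\mathcal N_i$.

*Scale update.* Let $h_i(k+1)$ be the smallest element of $\mathbb H\cup\{0\}$ that is at least $h_i(k)$ and, for every $j\in\mathcal N_i$, at least each of the following:

- **(S1)** $g_{ij}(k)$;
- **(S2)** $2h_i(k)$, provided that $k\ge1$ and $h_i(k-1)=h_i(k)>g_{ij}(k)$;
- **(S3)** $\frac{6}{5\varepsilon}e_{ij}(k)$, provided that $k\ge3$, $a_i(k-3)=\dots=a_i(k+1)$, and $e_{ij}(k)\le\frac54e_{ij}(k-2)$.

Both updates can be computed at $t'_k$, using a fixed number of stored real numbers per neighbor. By (A1), *an anchor changes only by strictly increasing its level*.

**Remark 1.** Points of high level attract the anchors and also block their drift. Rule (A3) handles near misses: without it, a node at $1$ with zero scale would ignore a neighbor at $0$ that it reads as slightly positive. Rule (S3) turns a persistent discrepancy into an estimate of the noise. Rule (S2) makes a node pulse ever higher until each neighbor appears to echo it. The noise can forge an echo. However, the other neighbors of the supposed sender then hear the same forgery, and (S1) makes them adopt it.

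## IV. Noiseless Case

**Theorem 1.** Consider the network (1) on a connected undirected graph, under the scheme of Section III, with $w\equiv0$. Then $\underline x\le x_i(t)\le\overline x$ for all $i$ and $t$. Moreover, $x_i(t)=\sigma([\underline x,\overline x])$ for all $i$ and all $t\ge2(D+1)T$.

The proof rests on two lemmas. We prove them for arbitrary bounded noise, since they are needed again in Section V.

**Lemma 2.** Let $j\in\mathcal N_i$ and $p=a_i(k)$.

(i) If $q=a_j(k+1)$ satisfies $\lambda(q)\le\lambda(p)$, then $|q-p|\le\max\{\lambda(q),2\omega\}$.

(ii) If (A3) adds $p+s\lambda(p)$ to $J_i(k)$ on account of $j$, then $s\big(p+s\lambda(p)-a_j(k)\big)\le2\omega$.

(iii) If $a_i(k-1)=a_i(k)=a_i(k+1)$, then $e_{ij}(k)\le\frac34\lambda(p)$. If in addition $\lambda(p)\le\lambda(a_j(k))$, then $|p-a_j(k)|\le4\omega$.

*Proof.* (i) Since $r_{ji}(k)\in J_j(k)$, Lemma 1(ii) gives $|q-p|\le\lambda(q)+\omega$. If $|q-p|>\lambda(q)$, then Lemma 1(i) gives $\lambda(q)\le|q-p|/2$, and so $|q-p|\le2\omega$.

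(ii) Take $s=1$, the other case being symmetric. Write $L=\lambda(p)$ and $q=a_j(k)$. We may assume $q<p+L$. Then

$$q-p\le\max\{L/2,\,2\omega\}.$$

This is trivial for $q\le p$. For $p<q<p+L$ we have $\lambda(q)\le L/2$, and (i) applies in round $k-1$ because $a_i(k-1)=p$.

It follows that $\frac34L\le r_{ij}(k)-p\le\max\{L/2,2\omega\}+\omega$, whence $L\le4\omega$. Therefore $p+L\le r_{ij}(k)+L/4\le q+2\omega$.

(iii) If $\lambda(p)=\infty$, the first claim is trivial. If $\lambda(p)=0$, then $J_i(k)=\{p\}$ and $e_{ij}(k)=0$. Otherwise, $e_{ij}(k)\ge\frac34\lambda(p)$ would make (A3) add a point of higher level, and the anchor would change.

For the second claim, suppose $\Delta:=|p-a_j(k)|>0$. Lemma 1(i) gives $\lambda(p)\le\Delta$. Hence $\Delta\le e_{ij}(k)+\omega\le\frac34\Delta+\omega$. ∎

The next lemma shows that (S3) reacts only to discrepancies of the size of the noise.

**Lemma 3.** Whenever the conditions in (S3) hold, $e_{ij}(k)\le5\omega$.

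*Proof.* Put $p=a_i(k)$, $q=a_j(k)$ and $\Delta=|p-q|$. The claim is immediate if $\Delta\le4\omega$, so assume $\Delta>4\omega$.

Lemma 2(iii), applied to node $i$ in round $k$, shows that $\lambda(q)<\lambda(p)$. Applied to node $j$ in round $k-1$, it then shows that $a_j(k-2)$, $a_j(k-1)$ and $a_j(k)$ are not all equal. Hence $q':=a_j(k-2)$ satisfies

$$\lambda(q')\le\lambda(q)/2\le\Delta/2 .$$

Since $a_i(k-3)=p$, Lemma 2(i) yields $|q'-p|\le\max\{\Delta/2,2\omega\}=\Delta/2$. Consequently,

$$\Delta-\omega\le e_{ij}(k)\le\tfrac54e_{ij}(k-2)\le\tfrac54\big(\Delta/2+\omega\big).$$

Comparing the outer terms gives $\Delta\le6\omega$, so the last term is at most $5\omega$. ∎

*Proof of Theorem 1.* Suppose all scales vanish up to round $k$. Then there have been no pulses, so $g_{ij}(k)=0$ and (S2) does not apply. By Lemma 3, (S3) can only demand the value $0$. Thus the scales vanish forever.

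By Lemma 2(ii), $J_i(k)$ is then the convex hull of the anchors of $i$ and its neighbors. In particular, it lies in $[\underline x,\overline x]$.

Let $c=\sigma([\underline x,\overline x])$. By connectivity, $c$ lies between $a_i(0)$ and $a_j(0)$, endpoints included, for some $i$ and some $j\in\mathcal N_i$. Hence $a_i(1)=c$. Any node that holds or hears the anchor $c$ holds it in the next round. All anchors therefore equal $c$ from round $D+1$ on. ∎

## V. Noisy Case

### A. Boundedness of the state trajectories

**Theorem 2.** Consider the network (1) on a connected undirected graph, under the scheme of Section III. For every initial condition and every bounded noise,

$$\underline x-\frac{12\,\omega}{\varepsilon}\le x_i(t)\le\overline x+\frac{24\,\omega}{\varepsilon}\qquad\text{for all } i\in I,\ t\ge0 .$$

By Theorem 1 we may assume $\omega>0$. Let $H$ be the smallest element of $\mathbb H$ larger than $6\omega/\varepsilon$. Then

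$$6\omega<H\le12\omega/\varepsilon .$$

**Lemma 4.** $h_i(k)\le H$ for all $i$ and $k$.

*Proof.* Suppose the claim holds for all nodes up to round $k$. A pulse is measured with error at most $2\omega<H/3$. Hence, up to round $k$, every $g_{ij}$ is at most $H$, and it equals $H$ as soon as $j$ has sent a pulse of height $H$.

Thus (S1) demands at most $H$. By Lemma 3, (S3) demands at most $6\omega/\varepsilon<H$.

Rule (S2) can demand more than $H$ only if $h_i(k-1)=h_i(k)=H$. In that case $i$ sent a pulse of height $H$ in some round $m\le k-1$. By (S1), every neighbor $j$ has $h_j(m+1)=H$, so $j$ sent a pulse of height $H$ no later than round $m+1\le k$. Hence $g_{ij}(k)=H$ for all $j\in\mathcal N_i$, and (S2) does not apply. ∎

*Proof of Theorem 2.* Let $A=H\lfloor\underline x/H\rfloor$ and $B=H\lceil\overline x/H\rceil$. Suppose all anchors of round $k$ lie in $[A,B]$, as they do for $k=0$.

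The points in (A2) are within $\omega+\frac56H<H$ of $[A,B]$. By Lemma 2(ii), the points in (A3) are within $2\omega<H$ of $[A,B]$. Lemma 1(iii) then gives $a_i(k+1)\in[A,B]$.

By induction the anchors never leave $[A,B]$. By (3) and Lemma 4, the states remain in $[A,B+H]\subset[\underline x-H,\overline x+2H]$. ∎

### B. Consensus properties

**Theorem 3.** Consider the network (1) on a connected undirected graph, under the scheme of Section III with $\varepsilon\in(0,1/4]$. For every initial condition and every bounded noise, the state is constant after a finite time, and its final value $x^*$ belongs to the set (2). In particular, under broadcast noise:

(i) if $G$ is non-bipartite, all entries of $x^*$ are equal;

(ii) if $G$ is bipartite, $x^*$ is constant on each side, and the two values differ by at most $(1+\varepsilon)\omega$.

The following lemma compares two nodes that listen to the same sender. It uses only (A2), (S1) and the rule $a_i(k+1)=\sigma(J_i(k))$.

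**Lemma 5.** Suppose that the anchors and scales have constant values $a_i^*,h_i^*$ from round $k$ on, and put $\tau_i^*=\frac56h_i^*$. Let $j\in\mathcal N_i\cap\mathcal N_l$ satisfy

$$g_{ij}(k)\ge h_i^*,\qquad e_{ij}(k)\le\tau_i^*/4 .$$

If $a_l^*\ne a_i^*$ and $\lambda(a_l^*)\le\lambda(a_i^*)$, then

$$\tau_l^*<|r_{lj}(k)-a_i^*|<\tfrac{13}{4}\eta .$$

*Proof.* The definition of $\eta$ gives $y_{ij}(k)\le y_{lj}(k)+2\eta$, and (S1) gives $g_{lj}(k)\le h_l^*$. Hence

$$\tfrac23h_i^*\le y_{ij}(k)\le y_{lj}(k)+2\eta\le\tfrac43h_l^*+2\eta ,$$

that is,

$$\tau_i^*\le2\tau_l^*+\tfrac52\eta . \tag{4}$$

Since $a_l^*$ is the unique point of maximal level in $J_l(k)$, we have $a_i^*\notin J_l(k)$. By (A2),

$$\tau_l^*<|r_{lj}(k)-a_i^*|\le\eta+e_{ij}(k)\le\eta+\tau_i^*/4 . \tag{5}$$

Inequalities (4) and (5) give $\tau_i^*<9\eta$. Substituting this in (5) proves the claim. ∎

*Proof of Theorem 3.*

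*Step 1: the state comes to rest.* Each scale is nondecreasing and bounded, with values in $\mathbb H\cup\{0\}$. It therefore changes finitely often.

After its first change an anchor has positive level, and each further change at least doubles that level. The level of a nonzero anchor is at most its modulus, which is bounded by Theorem 2. An anchor at $0$ never changes. So the anchors also change finitely often.

Let $a_i^*,h_i^*$ be the values held from some round $K$ on. There are no pulses after round $K$, and $x_i^*=a_i^*$.

*Step 2: conditions at rest.* Fix $i$ and $j\in\mathcal N_i$. Rules (S1) and (S2) force $g_{ij}(k)=h_i^*$ for all $k>K$.

The sequence $e_{ij}$ is bounded, so $e_{ij}(k)>\frac54e_{ij}(k-2)$ cannot hold for all $k\ge K+3$. Hence the conditions in (S3) are met in some round $k\ge K+3$. As the scale does not change, in that round

$$g_{ij}(k)=h_i^*,\qquad e_{ij}(k)\le\varepsilon\tau_i^* . \tag{6}$$

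*Step 3: adjacent nodes.* Let $i,j$ be adjacent with $a_i^*\ne a_j^*$, labeled so that $\lambda(a_i^*)\le\lambda(a_j^*)$. Take $k$ as in (6). Since $a_j^*\notin J_i(k)$, (A2) gives $\tau_i^*<|r_{ij}(k)-a_j^*|\le\omega$. Therefore

$$|a_i^*-a_j^*|\le e_{ij}(k)+\omega\le(1+\varepsilon)\omega .$$

*Step 4: nodes with a common neighbor.* Let $j\in\mathcal N_i\cap\mathcal N_l$ and $\Delta:=|a_i^*-a_l^*|>0$, with labels such that $\lambda(a_l^*)\le\lambda(a_i^*)$. Take $k$ as in (6) for the pair $(i,j)$.

Lemmas 2(iii) and 1(i) give $e_{lj}(k)\le\frac34\lambda(a_l^*)\le\frac34\Delta$. Since $\varepsilon\le1/4$, Lemma 5 applies, and

$$\Delta\le e_{lj}(k)+|r_{lj}(k)-a_i^*|<\tfrac34\Delta+\tfrac{13}4\eta .$$

Thus $\Delta<13\eta$, and $x^*$ belongs to the set (2).

If $\eta=0$, then $x^*$ is constant on each component of $C(G)$, which gives (i) and (ii). ∎

## VI. Fundamental Limits, Node-to-node Error and Directed Graphs

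### A. Limits that apply to every scheme

The schemes in the next result may know $G$, use unlimited memory, and observe their neighbors continuously.

**Theorem 4.** Consider the network (1) on a directed or undirected graph $G$.

(i) If $C(G)$ is disconnected, no scheme achieves exact consensus.

(ii) Suppose a scheme preserves agreement, and let $x(0)=\xi\in\mathcal F(\alpha,\beta)$. Then there is a constant noise with $\omega\le\alpha$ and $\eta\le\beta$ for which $x(t)\equiv\xi$.

*Proof.* (i) Suppose such a scheme exists. Let $x'$ and $x''$ be noiseless solutions with different limits, and let $S$ be a component of $C(G)$. Define

$$x_i:=\begin{cases}x_i'&i\in S,\\ x_i''&i\notin S,\end{cases}\qquad w_{ij}:=\begin{cases}x_j'-x_j&i\in S,\\ x_j''-x_j&i\notin S.\end{cases}$$

This noise is bounded because $x'$ and $x''$ are continuous and convergent. The nodes that hear a given $j$ are all in $S$ or all outside $S$, so it is a broadcast noise.

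Each node of $S$ has the same initial state and data as in $x'$, and each other node the same as in $x''$. Hence $x$ is the solution under this noise. Its entries have two different limits, a contradiction.

(ii) Take $w_{ij}\equiv\xi_i-\xi_j$, for which $\omega\le\alpha$ and $\eta\le\beta$. Along $x\equiv\xi$, node $i$ receives the constant $\xi_i$ from every neighbor. These are its data in the noiseless solution in which all nodes start at $\xi_i$. It therefore does not move, and $x\equiv\xi$ is the solution. ∎

### B. Node-to-node error

For a connected undirected graph, let

$$\rho(\alpha,\beta):=\max\{\xi_i-\xi_l:\ \xi\in\mathcal F(\alpha,\beta),\ i,l\in I\}.$$

**Corollary 1.** Consider the worst final node-to-node error over all initial conditions and all noises with $\omega\le\alpha$ and $\eta\le\beta$. It is at least $\rho(\alpha,\beta)$ for every scheme that preserves agreement. For the scheme of Section III it is at most $13\rho(\alpha,\beta)$, and at most $(1+\varepsilon)\rho(\alpha,0)$ if $\beta=0$.

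*Proof.* The lower bound is Theorem 4(ii). The upper bounds follow from Theorem 3, since $\mathcal F$ is increasing in both arguments and $\mathcal F(c\alpha,c\beta)=c\,\mathcal F(\alpha,\beta)$ for $c>0$. ∎

Under broadcast noise, $\rho(\alpha,0)$ equals $0$ on non-bipartite graphs and $\alpha$ on bipartite graphs, whatever their size. Unrestricted link noise corresponds to $\beta=2\alpha$, and $\rho(\alpha,2\alpha)=D\alpha$. This value is attained when $\xi_i$ is $\alpha$ times the distance of $i$ from one end of a diameter. The two noise models, which behave alike for the local averages studied in [1], thus differ sharply in node-to-node error.

**Remark 2.** Suppose the sampling instants are fixed in advance and no two nodes share one. A broadcast noise on node $j$ can then equal $\xi_i-\xi_j$ whenever its neighbor $i$ samples. As in Theorem 4(ii), every scheme that preserves agreement can be frozen with error $D\omega$. Some coincidence of sampling instants is therefore necessary.

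### C. Directed graphs

On a directed graph, a pulse may need an unknown number of rounds to be echoed. We modify the scheme as follows. Fix $h_0\in\mathbb H$, delete (A3), and replace (S2) and (S3) by

- **(S2′)** $\max\{2h_i(k),h_0\}$, provided that $k\in\{1,2,4,8,\dots\}$ and that $g_{ij}(k)<h_i(k)$ or $e_{ij}(k)>\tau_i(k)/4$.

We call $k=1,2,4,\dots$ the *check rounds*.

**Theorem 5.** Let $G$ be strongly connected. The modified scheme preserves agreement. For every initial condition and every bounded noise, the states remain within

$$16(D+1)\max\{h_0,12\omega\}$$

of $[\underline x,\overline x]$ and are constant after a finite time. The final values satisfy $|x_i^*-x_l^*|\le5\eta$ on every edge of $C(G)$.

*Proof.* From a consensus state without noise, all $e_{ij}$, $g_{ij}$ and $h_i$ remain zero and no node moves. So agreement is preserved.

Let $H_0$ be the smallest element of $\mathbb H$ with $H_0\ge h_0$ and $H_0>6\omega$. Then $H_0\le\max\{h_0,12\omega\}$. Put

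$$M(k):=\max\{H_0,\ \max_ih_i(k)\}.$$

As in Lemma 4, (S1) never demands more than $M(k)$. Hence $M$ can change only in a check round, and then it doubles.

Suppose that $M$ doubles in a check round $k\ge2D+3$, and write $H=M(k+1)$. We show that it never changes again.

No scale exceeds $H$ up to round $2k$, and some node sends a pulse of height $H$ in round $k+1$. Such pulses are decoded correctly. By (S1), every node has therefore adopted and sent $H$ by round $k+D+1$, and all $g_{ij}$ equal $H$ in that round.

The intervals $J_i$ now have length at least $\frac53H$, so from round $k+D+2$ the anchors are multiples of $H$. Let $[A,B]$ be the convex hull of the anchors of $i$ and of the nodes in $\mathcal N_i$. Since $\omega<H/6$,

$$[A,B]\subseteq J_i\subset(A-H,B+H).$$

By Lemma 1(iii), $\sigma(J_i)=\sigma([A,B])$. The anchors thus follow the noiseless iteration in the proof of Theorem 1, whose argument needs only strong connectivity. They coincide by round $k+2D+3\le2k$. From then on $g_{ij}=h_i=H$ and $e_{ij}\le\omega<\tau_i/4$, so (S2′) never applies again.

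If $N$ is the number of check rounds below $2D+3$, then $2^N\le4(D+1)$. The final value $\bar H$ of $M$ therefore satisfies $\bar H\le2^{N+1}H_0\le8(D+1)H_0$. The proof of Theorem 2, with $\bar H$ in place of $H$, keeps the states within $2\bar H$ of $[\underline x,\overline x]$. Step 1 of the proof of Theorem 3 shows that the anchors and scales are eventually constant.

In a later check round $k$, (S2′) cannot apply. Hence $g_{ij}(k)\ge h_i^*$ and $e_{ij}(k)\le\tau_i^*/4$ for all $i$ and all $j\in\mathcal N_i$. Let $j\in\mathcal N_i\cap\mathcal N_l$ and $a_i^*\ne a_l^*$, labeled so that $\lambda(a_l^*)\le\lambda(a_i^*)$. Lemma 5 gives

$$|a_i^*-a_l^*|\le|r_{lj}(k)-a_i^*|+\tau_l^*/4<\tfrac54\cdot\tfrac{13}4\eta\le5\eta .\qquad∎$$

Theorems 4(i) and 5 give the following characterization.

**Corollary 2.** On a strongly connected graph whose nodes share a clock, some scheme achieves exact consensus if and only if $C(G)$ is connected. In that case one scheme, independent of the graph, achieves it in finite time.

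For directed graphs the condition is not implied by aperiodicity. The graph with arcs $1\to2$, $2\to3$, $3\to1$ and $2\to1$ has cycles of lengths 2 and 3, yet node 2 is isolated in $C(G)$.

## VII. Example

Apply the scheme of Section III to a triangle, with $\varepsilon=1/4$ and $x(0)=(0,1,1)$. Let the output of node 1 carry the constant noise $1$, and let the other outputs be exact. Nodes 2 and 3 initially see perfect agreement. Node 1 keeps its anchor, since $0$ has the highest level.

In round 3, rule (S3) demands that $h_1$ be at least $4.8$, so $h_1(4)=8$. Node 1 pulses in round 4, and (S1) gives $h_2(5)=h_3(5)=8$.

In round 5, nodes 2 and 3 echo the pulse. Their intervals now contain $[1-\frac{20}3,1+\frac{20}3]$, so $a_2(6)=a_3(6)=0$.

From round 6 on, $g_{ij}=h_i=8$ and $e_{ij}\le1$ on all links, and no rule changes any anchor or scale. All three states equal $0$ for $t\ge12T$, although nodes 2 and 3 keep reading the value $1$ from node 1.

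## VIII. Conclusions

For synchronized nodes on a strongly connected graph, bounded broadcast noise of unknown size prevents exact consensus exactly when the competition graph is disconnected. When that graph is connected, the final error can be bounded by the mismatch between receivers alone. On undirected graphs one scheme attains the optimal error up to an absolute constant, with drift proportional to the noise.

We have not bounded the settling time under noise. The nodes also keep sampling and do not detect that they have settled, as in stabilizing consensus [12]. Delays and graphs that are not strongly connected remain to be treated.

## Appendix: Ternary Controls

We show that Theorems 2 and 3 remain valid with $u_i\in\{-1,0,1\}$, at the price of sampling intervals that grow arbitrarily slowly.

Fix a nondecreasing unbounded sequence $R_k\in\mathbb H$. Set $t_0=0$, $t_k'=t_k+2R_k$ and $t_{k+1}=t_k'+2R_k$. Modify the scheme of Section III as follows:

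(a) intersect $J_i(k)$ with $[a_i(k)-R_k,\ a_i(k)+R_k]$;

(b) use (A3) only if $\lambda(p)\le R_{k-1}$;

(c) use (S3) only if $e_{ij}(k)\le R_{k-3}/2$;

(d) replace $h_i(k+1)$ by its minimum with $R_k$.

The scales are still nondecreasing. Each move required by (3) has length at most $2R_k$, so a node can make it at unit speed and then wait.

*Lemma 2.* Part (i) holds under the extra hypothesis $\lambda(q)<R_k$. Indeed, if (a) had removed $r_{ji}(k)$ from $J_j(k)$, the remaining interval would have length at least $R_k$, forcing $\lambda(q)\ge R_k$. Part (ii) holds as stated, since it uses (i) in round $k-1$ with $\lambda(q)\le\lambda(p)/2<R_{k-1}$. Part (iii) holds when $\lambda(p)\le R_{k-1}$. In that case (b) has no effect, and (a) neither removes the points $p\pm\lambda(p)$ nor reduces a nondegenerate interval to a point.

*Lemma 3.* If $\Delta>4\omega$, then $e_{ij}(k)>\frac34\Delta$, so (c) gives $\Delta<R_{k-3}$. Each application of Lemma 2 in the proof concerns a level at most $\Delta$, by Lemma 1(i). The extra hypotheses therefore hold.

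*Lemma 4 and Theorem 2.* A pulse of height $H$ in round $m$ implies $H\le R_m$. Hence (d) does not prevent the neighbors from adopting $H$, and Lemma 4 holds. Change (a) only shrinks $J_i(k)$ while retaining $a_i(k)$, so the proof of Theorem 2 is unaffected. For $\omega=0$, the scales vanish and the anchors stay in $[\underline x,\overline x]$, as in the proof of Theorem 1.

*Theorem 3.* Step 1 is unchanged. Afterwards the anchors and scales are constant and the readings are bounded. Since $R_k\to\infty$, none of (a)–(d) has any effect for large $k$. Steps 2–4 then apply with a larger $K$. ∎
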